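\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\ee}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dist}{dist}

\title{Hard Margins Find Low-Density Separators\\ Only Below Logarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how flexible a polynomial separator can be before margin maximization stops finding low-density cuts. Given $m$ unlabeled points, the hard-margin algorithm selects, among Lipschitz graphs of trigonometric polynomials of degree $k(m)\to\infty$, the one farthest from the sample. We prove that, in every dimension, it is universally consistent for the lowest-density separator if and only if $k(m)=o(\log m)$. At degree $c\log m$, however small $c>0$ is, its output can exceed the optimal density by an arbitrary factor. In two dimensions we identify what it minimizes instead: a capacitary norm of the density along the separator, which passes from the integral to the maximum as $c$ grows from $0$ to $\infty$.
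\end{abstract}

\section{Introduction}

Several methods for unlabeled data, including transductive support vector machines \cite{Joa} and maximum margin clustering \cite{XNLS}, look for a boundary that stays far from the sample. The usual justification is that such a boundary should cut through little probability density. Ben-David, Lu, P\'al and Sot\'akov\'a \cite{BLPS} made this claim precise. They measured a separator by the integral of the density over it, and proved that on an interval the \emph{hard-margin} algorithm, which chooses the widest sample-free gap, converges to the best cut. They asked whether hard margins also work in higher dimensions, and whether sparse boundaries can be found in families richer than hyperplanes.

We study the problem in which these two questions meet: \emph{how fast can the degree of a polynomial separator grow with the sample size, if the separator of widest margin is to converge to the one of lowest density?} Our separators are graphs of functions, as in the boundary fragment model \cite{KT}. We take the functions to be periodic, which removes edge effects, and we measure margins in the input space.

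The closest work after \cite{BLPS} that we know of is by Pavlidis, Hofmeyr and Tasoulis \cite{PHT}. They show that the hyperplane minimizing the integral of a kernel density estimate tends to the maximum margin hyperplane as the bandwidth vanishes. Hofmeyr \cite{Hof} obtains a similar limit for spectral clustering. These limits are taken for a fixed sample, so they do not say how the margin relates to the true density. In stochastic geometry, the size of the largest empty region is known for copies of a fixed shape \cite{Jan} and, by recent work of Peres and Yang \cite{PY}, for arbitrary convex bodies. Those results concern uniform samples and empty regions of mass $\Theta(\log m/m)$. Our regions have a growing number of parameters, and the effect we describe comes from the variation of the density inside a single region.

We prove that the hard-margin algorithm of degree $k(m)\to\infty$ is consistent for all continuous densities exactly when $k(m)=o(\log m)$. For every $c>0$ we construct a smooth positive density on which, at degree $c\ln m$, the output is worse than the optimum by any prescribed factor. The fault lies with the hard margin, since a soft-margin algorithm over the same separators remains consistent. We also find the criterion that the algorithm does optimize. If $\log m\ll k\le m^{o(1)}$, it is the \emph{largest} density met by the separator, weighted by the area element. In two dimensions we describe the whole transition $k\sim c\ln m$ by a capacity, and obtain the optimal margin up to a factor $1+o(1)$.

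The logarithm has a simple source. To pass between the sample points, a separator must be positioned with accuracy $m^{-1+o(1)}$. A polynomial of degree $k$ and norm one has size at least $e^{-O(k)}$ on any fixed piece of the domain. When $k=o(\log m)$ this loss is negligible, so every coefficient can be used to avoid points wherever they lie, and only their total number matters. From $k\approx\log m$ on, only a small fraction of the degrees of freedom can be used on a small piece. A short crossing of a dense region then costs more margin than its share of the integral.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:limit} finds the limit of the algorithm, which gives consistency below logarithmic degree. Section~\ref{sec:neg} contains the counterexamples and completes the characterization. Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

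Fix $d\ge2$ and put $n=d-1$, $\T=\R/\mathbb Z$ and $\ee(x)=e^{2\pi ix}$. The data domain is $\T^n\times[0,1]$ with its flat Euclidean metric. Let $\mathcal F$ be the family of continuous probability densities on it. We write $\mu$ for the distribution with density $f\in\mathcal F$, and $S$ for an i.i.d.\ sample of size $m$ from $\mu$. Lebesgue measure on $\T^n$ is denoted by $|\cdot|$, and ``w.h.p.'' means with probability tending to one as $m\to\infty$.

\begin{definition}
A \emph{separator} is a $1$-Lipschitz function $g:\T^n\to[\frac14,\frac34]$. The set of separators, with the uniform distance, is $\G$. The \emph{profile} and the \emph{density} of $g$ are
\[
w_g(x)=f(x,g(x))\,\sigma_g(x)\quad\text{and}\quad \overline f(g)=\int_{\T^n}w_g,
\qquad\text{where }\sigma_g=\sqrt{1+|\nabla g|^2}.
\]
\end{definition}

Thus $\overline f(g)$ is the surface integral of $f$ over the graph of $g$. The space $\G$ is compact. For every measurable $A$, the map $g\mapsto\int_Aw_g$ is lower semicontinuous. Indeed, if $g_i\to g$ in $\G$, then $f(x,g_i(x))$ converges uniformly, $\nabla g_i$ converges weakly in $L^2$, and $\sigma_g$ is a convex function of the gradient.

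Let $V_k$ be the space of real trigonometric polynomials with frequencies in $\{-k,\dots,k\}^n$, and let $\G_k=\G\cap V_k$. The \emph{margin} of $g$ is the distance between its graph and $S$.

\begin{definition}
Given a sequence $k=k(m)\to\infty$, the \emph{hard-margin algorithm} $H_k$ outputs a member of $\G_k$ of largest margin. It is \emph{consistent} for $\mathcal F$ if $\|H_k(S)-g^*\|_\infty\to0$ in probability for every $f\in\mathcal F$ such that $\overline f$ has a unique minimizer $g^*$ in $\G$.
\end{definition}

Our results hold for every way of breaking ties. To describe the limit of $H_k$ we use the Dirichlet energy of a real function on the circle,
\[
\En(u)=\sum_{j\ge1}j\,|\hat u(j)|^2=\frac12\iint\frac{|u(x)-u(y)|^2}{|\ee(x)-\ee(y)|^2}\,dx\,dy .
\]
The second expression, Douglas' formula, shows that $\En(u_+)\le\En(u)$, where $u_+=\max(u,0)$. A \emph{box} is a product of closed arcs of positive length, where $\T$ counts as an arc. An \emph{elementary set} is a nonempty finite union of boxes.

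\begin{definition}
We define \emph{test sets} and their \emph{capacities} as follows.
\begin{enumerate}
\item For $c=0$, the only test set is $\T^n$, and $\cp_0(\T^n)=1$.
\item For $0<c<\infty$ and $n=1$, the test sets are the elementary sets, and
\[
\cp_c(A)=\inf\Big\{\int_\T u+\frac1c\,\En(u)\;:\;u\text{ continuous},\ u\ge1_A\Big\}.
\]
\item For $c=\infty$, the test sets are the boxes, and $\cp_\infty(A)=|A|$.
\end{enumerate}
For a bounded measurable $w\ge0$ and a separator $g$, put
\[
[w]_c=\sup_{A\text{ a test set}}\frac{\int_Aw}{\cp_c(A)},\qquad\Phi_c(g)=[w_g]_c .
\]
\end{definition}

We have $\Phi_0=\overline f$ and, by Lebesgue's differentiation theorem, $\Phi_\infty(g)=\operatorname{ess\,sup}w_g$. The other $\Phi_c$ lie between these two, because $|A|\le\cp_c(A)\le1$. Each $[\,\cdot\,]_c$ is monotone, sublinear and translation invariant, and each $\Phi_c$ is lower semicontinuous. Ratios of mass to capacity of this kind are familiar from Stegenga's description of the Carleson measures of the Dirichlet space \cite{Ste}.

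\section{The Limit of the Hard-Margin Algorithm}\label{sec:limit}

Throughout this section we assume that $k\to\infty$ and $\ln k=o(\ln m)$, and we write
\[
L=\ln m,\qquad N=2k+1,\qquad D=N^n=\dim V_k,\qquad\gamma_m=\frac{DL}{2m}.
\]
In particular $D=m^{o(1)}$. Everything below remains valid when $m$ runs through a subsequence.

\begin{theorem}\label{thm:limit}
Let $f\in\mathcal F$ and $k/\ln m\to c\in[0,\infty]$. Suppose that $d=2$ or $c\in\{0,\infty\}$. Then, in probability, the distance from $H_k(S)$ to the set of minimizers of $\Phi_c$ tends to zero, and
\[
\frac{\text{margin of }H_k(S)}{\gamma_m}\longrightarrow\frac1{\min_\G\Phi_c}\in(0,\infty].
\]
In particular, if $k=o(\log m)$, then $H_k$ is consistent for $\mathcal F$ in every dimension. In that case also $\overline f(H_k(S))\to\min_\G\overline f$ in probability.
\end{theorem}

The proof uses four lemmas. The first two bound the margin by counting the separators that can be told apart over a set $A\subseteq\T^n$. The other two show that the most restrictive of these bounds is attained. This follows the pattern of expectation thresholds in random graphs \cite{KK}.

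We first replace neighbourhoods of graphs by the strips
\[
R(g,\tau)=\{(x,y):|y-g(x)|\le\tau\gamma_m\sigma_g(x)\}.
\]
The distance from $(x,y)$ to the tangent plane of $g$ at $x$ is $|y-g(x)|/\sigma_g(x)$. For $g\in\G_k$, Bernstein's inequality bounds the second derivatives by $2\pi k$. So within distance $O(\gamma_m)$ of $x$, the graph deviates from that plane by $O(k\gamma_m^2)=o(\gamma_m)$. Hence, for fixed $\tau>0$ and $\delta\in(0,1)$, all large $m$ and all $g\in\G_k$,
\begin{equation}\label{eq:tube}
R(g,(1-\delta)\tau)\subseteq\{z:\dist(z,\operatorname{graph}g)<\tau\gamma_m\}\subseteq R(g,(1+\delta)\tau).
\end{equation}
Since $f$ is uniformly continuous, for every measurable $A$,
\begin{equation}\label{eq:mass}
m\,\mu\big(R(g,\tau)\cap(A\times[0,1])\big)=\tau DL\int_A\big(w_g(x)+o(1)\big)\,dx,
\end{equation}
where the error term is uniform in $x$ and $g$.

\subsection{Upper Bounds on the Margin}

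For a function $v$ on $\T^n$, let $T_v$ be the $D\times D$ matrix $(\hat v(j-l))$ indexed by $j,l\in\{-k,\dots,k\}^n$, and write $T_A=T_{1_A}$. The eigenvalues of $T_A$ are those of the quadratic form $\int_Ap^2$ on $V_k\subset L^2(\T^n)$. They lie in $[0,1]$ and sum to $D|A|$. Put
\[
\kappa(A)=\limsup_{m\to\infty}\frac{\ln\det(\Id+m^2T_A)}{2DL}\le1 .
\]

\begin{lemma}\label{lem:upper}
Fix an elementary set $A$ and $\tau,\epsilon>0$. W.h.p., every $g\in\G_k$ of margin at least $\tau\gamma_m$ satisfies $\tau\int_Aw_g\le\kappa(A)+\epsilon$.
\end{lemma}

\begin{proof}
Videnskii's inequality \cite{Vid} provides, for each arc $J$, a constant $C_J$ such that $\max_J|p'|\le C_Jk^2\max_J|p|$ for all trigonometric polynomials $p$ of degree at most $k$. Apply it in each variable on a box $Q$. It follows that for $p\in V_k$, the function $|p|$ is at least $\frac12\max_Q|p|$ on a part of $Q$ of measure $\Omega(k^{-2n})$. Therefore
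\[
\max_A\,(|p|+|\nabla p|)\le B\,\|p\|_{L^2(A)}\qquad(p\in V_k),
\]
with $B=C_Ak^{n+2}\ge1$.

Let $\mathcal N$ be a maximal $(1/B)$-separated subset of $\G_k$ in the norm $(\int p^2+m^2\int_Ap^2)^{1/2}$. The open balls of radius $1/(2B)$ in this norm around its members are disjoint, and they lie in the $L^2$ ball of radius $3/2$. Comparing volumes,
\[
|\mathcal N|\le(3B)^D\det(\Id+m^2T_A)^{1/2}\le\exp\big((\kappa(A)+o(1))DL\big).
\]
Every $g\in\G_k$ has a neighbour $h\in\mathcal N$ with $|g-h|+|\nabla g-\nabla h|\le1/m=o(\gamma_m)$ on $A$.

Fix $\delta>0$ with $(1-\delta)(\kappa(A)+\epsilon)>\kappa(A)+\epsilon/2$. Suppose that $g$ violates the lemma and $m$ is large. By (\ref{eq:tube}), the part of $R(h,(1-\delta)\tau)$ over $A$ contains no sample point. By (\ref{eq:mass}), its mass is at least $(\kappa(A)+\epsilon/2)DL/m$. The probability that some $h\in\mathcal N$ has both properties is at most $\exp((-\epsilon/2+o(1))DL)\to0$. \qed
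\end{proof}

\begin{lemma}\label{lem:szego}
If $\liminf k/L\ge c$ with $0<c<\infty$, then $\kappa(A_1\times\dots\times A_n)\le\prod_i\cp_c(A_i)$ for all elementary $A_i\subseteq\T$. If $k/L\to\infty$, then $\kappa(Q)\le|Q|$ for every box $Q$.
\end{lemma}

\begin{proof}
Let $v$ be a real continuous function on $\T$ with $\En(v)<\infty$, and let $d_q$ be the $q\times q$ Toeplitz determinant with symbol $e^v$. The strong Szeg\H{o} theorem \cite[Chapter 6]{Sim} states that $d_q\,e^{-q\int v}\to e^{\En(v)}$. This sequence is nondecreasing: $d_{q+1}/d_q$ is the minimum of $\int|P(\ee(x))|^2e^{v(x)}dx$ over monic $P$ of degree $q$, which is at least $e^{\int v}$ by Jensen's inequality. Thus $\ln d_q\le q\int v+\En(v)$ for every $q$.

Let $n=1$, and let $u\ge1_A$ be continuous with finite energy. Since $1+m^21_A\le2e^{2Lu}$, we have $\Id+m^2T_A\preceq2T_{e^{2Lu}}$, and so
\[
\frac{\ln\det(\Id+m^2T_A)}{2NL}\le\frac{\ln2}{2L}+\int u+\frac{2L}{N}\,\En(u).
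\]
This gives $\kappa(A)\le\cp_c(A)$.

For general $n$, note that $\kappa(A)$ is the upper limit of the average of $\vartheta(\lambda)=(1+\frac{\ln\lambda}{2L})_+$ over the eigenvalues $\lambda$ of $T_A$. We have $\vartheta(\lambda\lambda')\le\vartheta(\lambda)\vartheta(\lambda')$ for $\lambda,\lambda'\in[0,1]$, and $T_{A_1\times\dots\times A_n}=T_{A_1}\otimes\dots\otimes T_{A_n}$. The first claim follows. The second follows by letting $c\to\infty$, since $\cp_c(J)\to|J|$ for every arc $J$. \qed
\end{proof}

\subsection{Existence of Wide Margins}

Let $K(x,x')=D^{-1}\sum_{j\in\{-k,\dots,k\}^n}\ee(j\cdot(x-x'))$. For $\bx=(x_1,\dots,x_r)$, the matrix $K_\bx=(K(x_i,x_l))_{i,l}$ is positive semidefinite with unit diagonal. Put $t=m/(DL)^4=m^{1-o(1)}$ and define
\[
W(A)=1+\sum_{r=1}^D\frac{t^r}{r!}\int_{A^r}\sqrt{\det K_\bx}\;d\bx,\qquad\nu(A)=\frac{\ln W(A)}{DL}.
\]

As is usual for maximal spacings (see, e.g., \cite{PY}), we estimate the second moment of a weighted count of empty strips. The difficulty is that two strips can overlap above a very complicated set. The square root in $W$ is chosen to cancel the normalizing factor of a Gaussian density, and this lets us average over these sets without enumerating them.

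\begin{lemma}\label{lem:lower}
Fix $\tau,\epsilon>0$ and a trigonometric polynomial $g_0$ with $\frac14<g_0<\frac34$ and $|\nabla g_0|<1$. Suppose that for all large $m$,
\[
\tau\int_A(w_{g_0}+\epsilon)\le\nu(A)\qquad\text{for every measurable }A\subseteq\T^n.
\]
Then w.h.p.\ some $g\in\G_k$ has margin at least $\tau\gamma_m$.
\end{lemma}

\begin{proof}
Let $\xi$ be the centred Gaussian element of $V_k$ with covariance $K$. Since $\E\|\xi\|_2^2=1$, the event $\|\xi\|_2\le2$ has probability at least $3/4$. Let $\Pi$ be the law of $\xi$ conditioned on this event, and put $\rho=1/(D^2L)$. Under $\Pi$ we have $|\xi|\le2\sqrt D$ and $|\nabla\xi|=O(k\sqrt D)$. So $g_0+\rho\xi$ tends to $g_0$ in $C^1$, uniformly in $\xi$, and it lies in $\G_k$ for large $m$.

For a small constant $\delta\in(0,1)$, let $R_\xi=R(g_0+\rho\xi,(1+\delta)\tau)$ and
\[
Z=\int\frac{1\{S\cap R_\xi=\emptyset\}}{(1-\mu(R_\xi))^m}\,d\Pi(\xi).
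\]
Then $\E Z=1$ and $\Pr[Z>0]\ge1/\E Z^2$. By (\ref{eq:tube}), it suffices to prove that $\E Z^2\to1$.

The intersection $R_\xi\cap R_{\xi'}$ lies over the set
\[
A_{\xi,\xi'}=\{x:|\xi(x)-\xi'(x)|\le b\},\qquad b=6\tau\gamma_m/\rho .
\]
If $\delta$ is small enough and $m$ is large, then (\ref{eq:mass}) and the hypothesis give
\begin{align*}
\left(\frac{1-\mu(R_\xi\cup R_{\xi'})}{(1-\mu(R_\xi))(1-\mu(R_{\xi'}))}\right)^{m}
&\le\exp\left(\frac{m\,\mu(R_\xi\cap R_{\xi'})}{(1-\mu(R_\xi))(1-\mu(R_{\xi'}))}\right)\\
&\le\exp\Big(\tau DL\int_{A_{\xi,\xi'}}(w_{g_0}+\epsilon)\Big)\le W(A_{\xi,\xi'}).
\end{align*}
Hence $\E Z^2\le\iint W(A_{\xi,\xi'})\,d\Pi\,d\Pi$.

Now let $\xi,\xi'$ be independent and unconditioned. The vector $(\xi(x_i)-\xi'(x_i))_{i\le r}$ is Gaussian with covariance $2K_\bx$. Bounding its density by the value at the origin gives
\[
\sqrt{\det K_\bx}\;\Pr[x_1,\dots,x_r\in A_{\xi,\xi'}]\le\frac{(2b)^r}{(4\pi)^{r/2}}\le b^r,
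\]
which also holds when $K_\bx$ is singular. By Fubini's theorem, $\E\,W(A_{\xi,\xi'})\le e^{tb}$. Since $W-1\ge0$, restoring the conditioning yields
\[
\E Z^2\le1+\tfrac{16}9\,(e^{tb}-1).
\]
Finally, $tb=3\tau/(DL^2)\to0$. \qed
\end{proof}

The hypothesis of Lemma~\ref{lem:lower} concerns all measurable sets, including those that depend on $m$. The next lemma verifies it.

\begin{lemma}\label{lem:det}
Fix a bounded measurable $w\ge0$. Assume either that $\operatorname{ess\,sup}w<1$, or that $k$ and $c$ are as in Theorem~\ref{thm:limit} and $[w]_c<1$. Then, for all large $m$, $\int_Aw\le\nu(A)$ for every measurable $A$.
\end{lemma}

\begin{proof}
We may assume that $a=|A|>0$. Put $\ell=1+\ln(1/a)$. All error terms below are uniform in $A$.

\smallskip\noindent\emph{Step 1: a bound by volume.}
Since $0\le\det K_\bx\le1$, deleting the square roots can only decrease $W(A)$. What remains is the Fredholm expansion of $\det(\Id+\frac tDT_A)$. By concavity, $\ln(1+\lambda t/D)\ge\lambda\ln(1+t/D)$ for $\lambda\in[0,1]$. Summing over the eigenvalues of $T_A$, we get
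\begin{equation}\label{eq:vol}
\nu(A)\ge a\,\frac{\ln(1+t/D)}L=(1-o(1))\,a .
\end{equation}
This settles the case $\operatorname{ess\,sup}w<1$, which includes $c=\infty$. From now on $c<\infty$.

\smallskip\noindent\emph{Step 2: a bound from low frequencies.}
We claim that for every integer $1\le q\le N$,
\begin{equation}\label{eq:low}
\ln W(A)\ge q^n\,(\ln t-2\ln D-nq\ell).
\end{equation}
Let $r=q^n$, and let $x_1,\dots,x_r$ be independent and uniform in $A$. Order $\{0,\dots,q-1\}^n$ lexicographically, with the last coordinate most significant. Let $\Delta_i$ be the leading $i\times i$ minor of the $r\times r$ matrix $(\ee(j\cdot x_l))_{l,j}$, where $j$ runs through this ordered set, and let $\Delta_0=1$. These minors are almost surely nonzero. A common shift of the frequencies does not change $|\Delta_r|$, so the Cauchy--Binet formula gives $\sqrt{\det K_\bx}\ge D^{-r/2}|\Delta_r|$.

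Condition on $x_1,\dots,x_{i-1}$. Then $\Delta_i/\Delta_{i-1}$ is a polynomial in the variables $z_l=\ee(x_{i,l})$, $l\le n$. It has degree at most $q-1$ in each of them, and its lexicographically leading coefficient is $1$. Factor it as a polynomial in $z_n$, then factor its leading coefficient as a polynomial in $z_{n-1}$, and so on. Almost everywhere, this writes it as a product of at most $n(q-1)$ factors $z_l-\zeta$, where $\zeta$ depends only on $z_1,\dots,z_{l-1}$.

A disc of radius $e^{-y}$ covers at most a fraction $e^{-y}$ of the unit circle. By Fubini's theorem, each factor satisfies $\Pr[|z_l-\zeta|\le e^{-y}]\le e^{-y}/a$, and hence
\[
\E\ln|z_l-\zeta|\ge-\int_0^\infty\min(1,e^{-y}/a)\,dy=-\ell .
\]
Thus $\E\ln|\Delta_r|\ge-rn(q-1)\ell$. Keep only the $r$-th term of $W(A)$ and apply Jensen's inequality:
\[
W(A)\ge\frac{(ta)^r}{r!}\,D^{-r/2}\,e^{-rn(q-1)\ell}.
\]
As $r!\le D^r$ and $a\ge e^{-\ell}$, this proves (\ref{eq:low}).

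\smallskip\noindent\emph{Step 3: small sets, and the case $c=0$.}
Fix $M\ge1$ with $w\le M$, and $B\ge1$ with $N\le BL$ for large $m$. If $a\le1/(MDL)$, then
\[
e^{MDLa}\le1+2MDLa\le1+ta\le W(A),
\]
so $\int_Aw\le\nu(A)$. Otherwise $\ell=o(L)$. Put $\theta=1/(4nB)$ and take $q=\lceil\theta N/\ell\rceil$ in (\ref{eq:low}). Then $nq\ell\le L/4+o(L)$, and so $\nu(A)\ge\frac12(\theta/\ell)^n$ for large $m$. This is at least $Ma$ whenever $a\le a_0$, for a constant $a_0>0$ independent of $m$.

It remains to treat sets with $a>a_0$. If $c=0$, then (\ref{eq:low}) with $q=N$ gives $\nu(A)\ge1-o(1)>\int w$, and we are done.

\smallskip\noindent\emph{Step 4: large sets when $n=1$ and $0<c<\infty$.}
For a probability density $s\in L^2(\T)$, define its logarithmic potential and energy by
\[
U^s(x)=-\int\ln|\ee(x)-\ee(y)|\,s(y)\,dy,\qquad I(s)=\int U^ss=\sum_{j\ge1}\frac{|\hat s(j)|^2}j .
\]
The function $U^s$ is continuous, being a convolution of two $L^2$ functions. It has mean zero, and its other Fourier coefficients are $\hat s(j)/(2|j|)$. In particular $\En(2cU^s)=c^2I(s)$.

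For $\bx\in\T^N$ let $J(\bx)=\{i:x_i\in A\}$. By the inequalities of Fischer and Hadamard, $\det K_\bx$ is at most its principal minor indexed by $J(\bx)$. Summing over the possible sets $J(\bx)$ and using $\binom Nr\le N!/r!$, we obtain
\[
N!\,W(A)\ge\int_{\T^N}t^{|J(\bx)|}\sqrt{\det K_\bx}\,d\bx
=N^{-N/2}\int_{\T^N}t^{|J(\bx)|}\prod_{i<l}|\ee(x_i)-\ee(x_l)|\,d\bx .
\]
Apply Jensen's inequality with the $x_i$ drawn independently from $s$, as in the standard lower bound for log-gases \cite{BG}. The logarithm of the last integral is at least
\[
N\ln t\int_As-\binom N2I(s)-N\int s\ln s .
\]
Both $I(s)$ and $\int s\ln s$ are at most $\int s^2$. So, uniformly over $s$ in any bounded subset of $L^2$,
\begin{equation}\label{eq:gas}
\nu(A)\ge\int_As-cI(s)-o(1).
\end{equation}

We now choose $s$ so that its potential certifies a capacity bound. Fix $\eta\in(0,1)$, and let $s$ maximize
\[
\int_As-cI(s)-\eta^2\int s^2
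\]
over probability densities in $L^2$. A maximizer exists because the functional is concave, continuous and tends to $-\infty$ with $\|s\|_2$. Comparison with the constant density gives $\int s^2\le2/\eta^2$, so (\ref{eq:gas}) applies. The first-order condition for a maximum is
\[
1_A-2cU^s-2\eta^2s\le\lambda\quad\text{a.e.},\qquad\text{where }\lambda=\int_As-2cI(s)-2\eta^2\int s^2 .
\]
Thus the continuous function $u=\lambda+2cU^s$ satisfies $u\ge1_A-2\eta^2s$ a.e. In particular $u_+\le u+2\eta^2s$. Since $\int s^2\ge1$,
\[
\int u_++\frac1c\En(u_+)\le\lambda+2\eta^2+cI(s)\le\int_As-cI(s)\le\nu(A)+o(1).
\]

Let $O$ be the open set $\{u>1-\eta\}$. The function $u_+/(1-\eta)$ shows that every elementary subset of $O$ has capacity at most $(1-\eta)^{-2}(\nu(A)+o(1))$. Almost everywhere on $A\setminus O$ we have $s\ge1/(2\eta)$, so $|A\setminus O|\le2\eta$. Exhausting $O$ by elementary sets, we conclude that
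\[
\int_Aw\le\frac{[w]_c}{(1-\eta)^2}\,(\nu(A)+o(1))+2M\eta .
\]
By (\ref{eq:vol}), $\nu(A)\ge a_0/2$. Choose $\eta$ so that $[w]_c(1-\eta)^{-2}+4M\eta/a_0<1$. Then the right side is at most $\nu(A)$ for large $m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:limit}]
Let $g$ minimize $\Phi_c$, put $\Phi^*=\Phi_c(g)$, and fix $0<\tau<1/\Phi^*$. Let $F_j$ be the product Fej\'er kernel. The polynomials $g_j=F_j*g$ lie in $\G$ and converge uniformly to $g$. Convexity gives $\sigma_{g_j}\le F_j*\sigma_g$. Since $f$ is continuous, $w_{g_j}\le F_j*w_g+o(1)$ uniformly as $j\to\infty$. Translation invariance then gives $\Phi_c(g_j)\le\Phi^*+o(1)$.

Take $j$ large and contract $g_j$ slightly towards the constant $1/2$. This yields a polynomial $g_0$ as in Lemma~\ref{lem:lower} and an $\epsilon>0$ with $[\tau(w_{g_0}+\epsilon)]_c<1$. By Lemmas~\ref{lem:det} and~\ref{lem:lower},
\begin{equation}\label{eq:wide}
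\text{if }\tau\Phi^*<1,\text{ then w.h.p.\ the margin of }H_k(S)\text{ is at least }\tau\gamma_m .
\end{equation}

Conversely, let $\mathcal C\subseteq\G$ be closed, and let $\tau$ satisfy $\tau\Phi_c>1$ on $\mathcal C$. Every test set has $\kappa(A)\le\cp_c(A)$, by Lemma~\ref{lem:szego} or, for $c=0$, because $\kappa\le1$. So each $g\in\mathcal C$ has a test set $A$ and an $\epsilon>0$ with $\tau\int_Aw_g>\kappa(A)+\epsilon$. By lower semicontinuity this inequality holds in a neighbourhood of $g$, and finitely many such neighbourhoods cover $\mathcal C$. By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:narrow}
\text{w.h.p.\ every }g\in\mathcal C\cap\G_k\text{ has margin less than }\tau\gamma_m .
\end{equation}

With $\mathcal C=\G$, statements (\ref{eq:wide}) and (\ref{eq:narrow}) give the limit of the margin. Next let $\mathcal C$ consist of the separators at distance at least $\delta>0$ from the set of minimizers. If $\mathcal C$ is nonempty, then $\min_{\mathcal C}\Phi_c>\Phi^*$, so a single $\tau$ satisfies both conditions. Hence w.h.p.\ $H_k(S)\notin\mathcal C$.

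Finally, let $c=0$. By (\ref{eq:wide}) and Lemma~\ref{lem:upper} with $A=\T^n$, w.h.p.\ $\overline f(H_k(S))\le(1+\epsilon)/\tau$, for any $\epsilon>0$ and $\tau<1/\Phi^*$. This is the last assertion. \qed
\end{proof}

\section{The Impossibility of Consistency at Higher Degrees}\label{sec:neg}

We now show that the condition $k=o(\log m)$ cannot be relaxed. In our first example the best separator crosses a thin, tall ridge of density. The algorithm avoids the ridge and pays far more elsewhere.

\begin{theorem}\label{thm:ridge}
For every $d\ge2$, $c>0$ and $\Lambda>1$ there is a positive $C^\infty$ density $f$, with a unique lowest-density separator $g^*$, that has the following property. Along any sequence of sample sizes on which $k\ge c\ln m$ and $\ln k=o(\ln m)$, w.h.p.
\[
\overline f(H_k(S))\ge\Lambda\,\overline f(g^*)\qquad\text{and}\qquad H_k(S)>g^*+\tfrac16\ \text{ everywhere on }\T^n .
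\]
\end{theorem}

\begin{proof}
We first check that short arcs have small capacity. Let $h_q=\sum_{j\le q}1/j$ and $v(x)=h_q^{-1}\sum_{j\le q}\cos(2\pi jx)/j$. Then $v(0)=1$, $\|v\|_2\le1/h_q$ and $\En(v)=1/(4h_q)$. The function $2v_+$ is at least $1$ on some arc $J$ around $0$, so $\cp_c(J)\le(2+1/c)/h_q$. Fix $q$ so large that $\cp_c(J)<1/(4\Lambda)$, and put $A=J\times\T^{n-1}$. By Lemma~\ref{lem:szego}, $\kappa(A)<1/(4\Lambda)$.

Choose smooth functions as follows.
\begin{itemize}
\item $\varphi$ is a positive probability density on $\T$ with $\int_J\varphi\ge\frac12$.
\item $a:[0,1]\to[0,1]$ equals $1$ on $[0,\frac12]$, and $a(\frac23)=0$.
\item $b:[0,1]\to[0,\infty)$ vanishes exactly at $\frac13$, is at least $\Lambda$ on $[\frac12,1]$, and has $b(\frac23)=\Lambda$. On $[\frac5{12},\frac7{12}]$ it is at least $3\Lambda/v_n$, where $v_n$ is the volume of a ball of radius $\frac1{12}$ in $\T^n$.
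\end{itemize}
Let $f(x,y)=(a(y)\varphi(x_1)+b(y))/C$, where $C$ is the normalizing constant. Every separator $g$ is of one of three types.
\begin{enumerate}
\item $g$ takes the value $\frac12$. Then it stays in $[\frac5{12},\frac7{12}]$ on a ball of radius $\frac1{12}$, so $C\overline f(g)\ge3\Lambda$.
\item $g<\frac12$ everywhere. Then $C\int_Aw_g\ge\frac12$. Also $C\overline f(g)\ge1$, with equality exactly when $g\equiv\frac13$.
\item $g>\frac12$ everywhere. Then $C\overline f(g)\ge\Lambda$.
\end{enumerate}
So $g^*\equiv\frac13$ is the unique minimizer, and it suffices to show that w.h.p.\ the output has type 3.

Let $\tau=C/(2\Lambda)$. The separator $g_0\equiv\frac23$ has $\tau w_{g_0}\equiv\frac12$. By Lemmas~\ref{lem:det} and~\ref{lem:lower}, w.h.p.\ the output has margin at least $\tau\gamma_m$. A separator of type 1 has $\tau\int w_g\ge\frac32>\kappa(\T^n)$, and one of type 2 has $\tau\int_Aw_g\ge1/(4\Lambda)>\kappa(A)$. Lemma~\ref{lem:upper} excludes both. \qed
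\end{proof}

The learning problem itself is solvable at all of these degrees, by the soft-margin method of \cite{BLPS}. Put $\gamma=m^{-1/3}$ and select the $g\in\G_k$ with the fewest sample points within distance $\gamma$ of its graph. Since $k\gamma\to0$, the argument for (\ref{eq:tube}) and (\ref{eq:mass}) shows that this neighbourhood has mass $2\gamma(\overline f(g)+o(1))$. The class $\G_k$ has a uniform $(1/m)$-net of size $m^{O(D)}$. Hoeffding's inequality, applied to the neighbourhoods of radii $\gamma\pm1/m$ of the net elements, bounds all estimation errors by $m^{-1/2+o(1)}+o(\gamma)=o(\gamma)$. Fej\'er approximation and lower semicontinuity then give consistency.

The example in Theorem~\ref{thm:ridge} depends on $c$. In two dimensions this is unavoidable: for each positive density, the algorithm optimizes exactly the right criterion on a whole interval of values of $c$.

\begin{proposition}\label{prop:small}
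Let $d=2$, let $f\in\mathcal F$ be positive, and put $r=\sqrt2\max f/\min f$. If $0<c\le1/(2(r-1))$, then $\Phi_c=\overline f$ on $\G$.
\end{proposition}

\begin{proof}
Let $A$ be elementary and $a=|A|$. For a continuous $u\ge1_A$ and a probability density $s\in L^2$, Parseval's identity and the AM--GM inequality give
\[
\int_As\le\int us\le\int u+\frac1c\En(u)+cI(s).
\]
Take $s=1+\theta(1_A/a-1)$ with $\theta=a/(a+c)$. Then $I(s)\le\frac12\int(s-1)^2=\theta^2(1-a)/(2a)$, and so
\[
\cp_c(A)\ge a+(1-a)\frac{a(2a+c)}{2(a+c)^2}\ge a+(1-a)\frac a{a+2c}\ge\frac{ra}{1+(r-1)a}.
\]
The values of $w_g$ lie within a factor $r$ of each other, so the last expression is at least $\int_Aw_g/\overline f(g)$. Hence $\Phi_c(g)\le\overline f(g)$. The reverse inequality always holds. \qed
\end{proof}

Our final theorem places no upper bound on the degree. For degrees beyond the range of Section~\ref{sec:limit} we use a different example, in which a separator is assembled from enlarged copies of other separators.

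\begin{theorem}\label{thm:iff}
Let $d\ge2$ and $k(m)\to\infty$. Then $H_k$ is consistent for $\mathcal F$ if and only if $k(m)=o(\log m)$.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:limit}. If $k\ne o(\log m)$, then $k\ge c\ln m$ along a subsequence, for some $c>0$. Along a further subsequence, either $\ln k=o(\ln m)$ or $k\ge m^\alpha$ for some $\alpha>0$. Theorem~\ref{thm:ridge} covers the first case, so assume the second.

\smallskip\noindent\emph{The density.}
Choose $z_1,\dots,z_5\in\T^n$ and $0<a<1/100$ so that the balls of radius $24a$ around the $z_i$ are disjoint. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ for $|x|\le16a$ and to $0$ for $|x|\ge24a$. Fix $0<\epsilon<a$ with $2\epsilon\max|\nabla\chi|\le\frac14$. Let $\varphi$ be a continuous probability density supported in $\{|x|\le a\}$. Let $\beta:\R\to[0,1]$ be continuous, equal to $1$ on $[-3\epsilon,3\epsilon]$ and to $0$ outside $[-4\epsilon,4\epsilon]$. Put
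\[
\psi_0(x,y)=\varphi(x)\,\beta(y-\tfrac13),\qquad
\psi_i(x,y)=\frac1{2\cdot8^n}\,\varphi\Big(\frac{x-z_i}8\Big)\beta\Big(\frac y2-\frac13\Big)\quad(1\le i\le5),
\]
using local coordinates near $0$ and near $z_i$. Thus $\psi_i$ is the image of the measure $\psi_0$ under $\Theta_i(x,y)=(z_i+8x,2y)$. With $Y=\{\frac13\}\cup[\frac23-3\epsilon,\frac23+3\epsilon]$ and a large constant $B$, define $f$ by
\[
Cf(x,y)=2\psi_0(x,y)+\sum_{i=1}^5\psi_i(x,y)+B\dist(y,Y),
\]
where $C$ normalizes.

If $\|g-\frac13\|_\infty\le3\epsilon$, then $C\overline f(g)\ge2$, with equality exactly when $g\equiv\frac13$. If $\|g-\frac23\|_\infty\le6\epsilon$, then $C\overline f(g)\ge\frac52$. Any other separator takes a value at distance more than $3\epsilon$ from $Y$. It then stays at distance at least $2\epsilon$ from $Y$ on a ball of radius $\epsilon$, so $C\overline f(g)>2$ if $B$ is large. Hence $g^*\equiv\frac13$ is the unique minimizer.

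\smallskip\noindent\emph{A coupling.}
Let $\mathcal U=\{g\in\G_k:\|g-g^*\|_\infty\le\epsilon\}$. For a finite set $P$, let $M(P)$ be the largest margin of a member of $\mathcal U$ with respect to $P$. Constant separators show that $M(S)\ge\epsilon/(m+1)$. Also $M(S)\to0$ in probability, because $f>0$ almost everywhere in the band $|y-\frac13|\le\epsilon$.

Take six independent i.i.d.\ sequences with density proportional to $\psi_0$, numbered $0,\dots,5$. Generate $S$ by choosing a summand of $f$ for each point. Points of the summand $2\psi_0$ are read from sequence $0$. Points of $\psi_i$ are read from sequence $i$ and mapped by $\Theta_i$. Let $p=\int\psi_0/C$, and let $P_i$ consist of the first $\lfloor3pm/2\rfloor$ terms of sequence $i$.

By the law of large numbers, w.h.p.\ $P_0\subseteq S$ and, for $i\ge1$, all sample points from $\psi_i$ lie in $\Theta_i(P_i)$. By symmetry, $M(P_0)$ is the smallest of the six numbers $M(P_i)$ with probability at least $1/6$. When both events occur, there are $g_1,\dots,g_5\in\mathcal U$ such that $g_i$ has margin at least $M(S)$ with respect to $P_i$.

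\smallskip\noindent\emph{A separator of wider margin.}
On these events, define
\[
G(x)=\frac23+2\sum_{i=1}^5\chi(x-z_i)\Big(g_i\Big(\frac{x-z_i}8\Big)-\frac13\Big).
\]
Then $|G-\frac23|\le2\epsilon$ and $|\nabla G|\le\frac12$. Over the ball of radius $16a$ around $z_i$, the graph of $G$ is the image under $\Theta_i$ of a part of the graph of $g_i$, and $\Theta_i$ at least doubles distances. The rest of the graph of $G$ is at distance at least $8a$ from $\Theta_i(P_i)$. Sample points from $2\psi_0$ and from $B\dist(y,Y)$ are at distance at least $\epsilon$ from the whole graph. So $G$ has margin at least $\min(2M(S),\epsilon)$, which w.h.p.\ equals $2M(S)$.

It remains to replace $G$ by a polynomial. For $|j|_\infty>k$, the coefficient $\hat G(j)$ is a combination, with bounded weights, of $5(2k+1)^n$ values $\hat\chi(j-l/8)$ with $|l|_\infty\le k$. Here $\hat\chi$ is the Fourier transform on $\R^n$, which decays faster than any power. Hence $|\hat G(j)|\le C_qk^n|j|_\infty^{-q}$ for every $q$, with $C_q$ independent of the sample. As $k\ge m^\alpha$, deleting these coefficients changes $G$ by $o(1/m)$ in $C^1$.

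For large $m$ the resulting polynomial lies in $\G_k$ and has margin at least $2M(S)-o(1/m)>M(S)$. Therefore $H_k(S)\notin\mathcal U$ with probability at least $1/6-o(1)$ along the subsequence, and $H_k$ is not consistent. \qed
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

The one-dimensional guarantee for hard margins in \cite{BLPS} extends to curved separators in every dimension. For the polynomial graphs studied here, it extends exactly to degree $o(\log m)$. Beyond that, a wide empty margin need not indicate a small density integral, even at degrees where the sample is ample for estimating the integral of every candidate.

Three questions remain. First, for $d\ge3$ and $k\sim c\ln m$ we have shown inconsistency without identifying the limit. Lemmas~\ref{lem:upper} and~\ref{lem:lower} hold in that setting, so what is missing is matching asymptotics for $\kappa$ and $\nu$. We expect these to involve pluripotential theory.

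Second, one can fix an infinite-dimensional class of separators instead of letting the degree grow. Approximation to accuracy $1/m$ takes degree $o(\log m)$ for entire functions, and in general degree of order $\log m$ for functions analytic in a strip. Does the boundary of consistency for regular smoothness classes lie between these two?

Third, splines with free knots and zero sets of polynomials can move their degrees of freedom to where the data is dense. It would be useful to know whether this keeps hard margins consistent at much higher complexity.

\begin{thebibliography}{99}

\bibitem{BG} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108, 1997.

\bibitem{BLPS} S.~Ben-David, T.~Lu, D.~P\'al and M.~Sot\'akov\'a. Learning low-density separators. \emph{AISTATS}, PMLR 5:25--32, 2009. arXiv:0805.2891.

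\bibitem{Hof} D.~P. Hofmeyr. Connecting spectral clustering to maximum margins and level sets. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{Jan} S.~Janson. Maximal spacings in several dimensions. \emph{Ann. Probab.} 15, 1987.

\bibitem{Joa} T.~Joachims. Transductive inference for text classification using support vector machines. \emph{ICML}, 1999.

\bibitem{KK} J.~Kahn and G.~Kalai. Thresholds and expectation thresholds. \emph{Combin. Probab. Comput.} 16, 2007.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem{PHT} N.~G. Pavlidis, D.~P. Hofmeyr and S.~K. Tasoulis. Minimum density hyperplanes. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{PY} Y.~Peres and B.~Yang. Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790, 2026.

\bibitem{Sim} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.

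\bibitem{Ste} D.~A. Stegenga. Multipliers of the Dirichlet space. \emph{Illinois J. Math.} 24, 1980.

\bibitem{Vid} V.~S. Videnskii. Extremal estimate for the derivative of a trigonometric polynomial on an interval shorter than its period. \emph{Dokl. Akad. Nauk SSSR} 130:13--16, 1960.

\bibitem{XNLS} L.~Xu, J.~Neufeld, B.~Larson and D.~Schuurmans. Maximum margin clustering. \emph{NIPS}, 2004.

\end{thebibliography}
\end{document}
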